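# Tracking a Posterior Probability in Conjugate Gaussian Models with a Dimension-Free Number of Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a function is observed repeatedly with Gaussian noise at $r$ design points. After each observation we wish to report, to within $\varepsilon$, the posterior probability that it is convex, or that it has some other property that a black box can check. For conjugate priors, with known or unknown sampling variance, we give a sequential procedure whose number of checks does not depend on $r$. It produces a 95% confidence band over all iterations, under the joint law of the prior, the data and the algorithm. For small $\varepsilon$ and $1/\varepsilon\le N\le\exp(\varepsilon^{-1/4})$, the first $N$ iterations take $O(\varepsilon^{-2}\log^5(1/\varepsilon)\log N)$ checks. We prove that this order is optimal in the worst case over dimensions, Gaussian priors and black-box properties. For marginal intervals the optimal power of $\log(1/\varepsilon)$ is four. Procedures that check only draws from the current posterior can need order $\varepsilon^{-4}$ checks, however they reuse them.

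## 1. Introduction

This paper asks how much Monte Carlo effort is needed to keep a posterior probability up to date as data arrive. The question comes from Jian and Henderson (2017), who observe a function with simulation noise at $r$ design points. After each replication $n$ they report the posterior probability $p_n$ that the vector of true values is convex. They estimate $p_n$ by drawing vectors from the posterior and checking each one, and a single check can require solving $r$ linear feasibility problems. The same question arises when $p_n$ is the probability that a simulated system is feasible. It also arises in tracking the price of a bounded European claim on $r$ lognormal assets.

Starting afresh in each of $N$ iterations takes order $N\varepsilon^{-2}$ checks for accuracy $\varepsilon$. Jian and Henderson therefore propose reusing earlier checks, through a change of measure or acceptance-rejection. They find that both methods break down at $r=93$. They also point out that their confidence intervals are valid for one $n$ at a time and do not form a band. We address both difficulties.

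Earlier work on reducing this effort falls into two categories. The first reweights old samples. It includes green simulation (Feng and Staum 2017), sequential Monte Carlo (Chopin 2002), and the sample-retention schemes of Lau and Gandy (2014) and Karamanis and Seljak (2024). Importance sampling typically needs a sample size exponential in the Kullback–Leibler divergence (Chatterjee and Diaconis 2018). Under a diffuse Gaussian prior, the expected divergence between the posteriors at $n+k$ and $n$ is about $(r/2)\log(1+k/n)$, so a sample stays useful for only about $n/r$ iterations. Similarly, Beskos et al. (2014) stabilize sequential Monte Carlo with a number of intermediate steps proportional to the dimension.

The second category estimates differences on several scales, as in multilevel Monte Carlo (Heinrich 2001, Giles 2008). This requires low-variance estimators of the differences. Common random numbers provide them for smooth integrands, and likelihood ratios provide them for Gaussian laws that overlap (see, e.g., Carmon et al. 2023). In our problem the integrand is an arbitrary indicator, and when $r$ is large even consecutive posteriors can be almost mutually singular.

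We show that the effort can nevertheless be made independent of $r$, and we determine its exact worst-case order.

1. In the conjugate models with known or unknown sampling variance, a 95% confidence band costs $\varepsilon^{-2}$ times logarithmic factors for each doubling of $n$, whatever $r$ is (Theorem 1). The guarantee averages over the prior and the data.
2. For small $\varepsilon$ and $1/\varepsilon\le N\le\exp(\varepsilon^{-1/4})$, the optimal number of checks has order $\varepsilon^{-2}\log^4(1/\varepsilon)\log N$ for marginal intervals and $\varepsilon^{-2}\log^5(1/\varepsilon)\log N$ for a band (Theorem 2). This is a worst case over known-variance models and black-box events. The lower bounds cover all adaptive randomized procedures.
3. If only draws from the current posterior are checked, then in high dimensions reuse can save no more than a constant factor, for $N$ up to order $\varepsilon^{-2}$ (Theorem 3). This applies to the change of measure and acceptance-rejection methods.

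Our approach is to exaggerate the most recent movement of the posterior mean, shrink the posterior covariance to compensate, and check convexity under the resulting law. A small change in $p_n$ then becomes a large one that a few checks can measure. A signed combination of exaggerations removes almost all the bias.

Several tools are borrowed. Pisier (1980) used Bernstein's inequality to isolate the linear term of a noise semigroup at logarithmic cost, and Lemma 1 is a version of that device. De et al. (2019) used Gaussian smoothing to obtain dimension-free query bounds in property testing. We accumulate increments over a binary tree, as in private counting (Dwork et al. 2010, Chan et al. 2011). The lower bounds use the near-orthogonality of unseen directions, as in Nemirovski (1994), and Haar test functions, as in Roth (1954).

**Notation.** For a finite signed measure $\pi$, we write $\pi(h)=\int h\,d\pi$, and $\|\pi\|$ is the total mass of $|\pi|$. The Euclidean norm of a vector or tensor is $|\cdot|$. The standard normal distribution function is $\Phi$, and $\chi_\nu$ is the law of the square root of a chi-square variable with $\nu$ degrees of freedom. The constants $c,C,c_1,C_1,\dots$ are positive and absolute.

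## 2. Problem Statement and Assumptions

We observe $Y_n=f+\xi_n$ in $\mathbb R^r$ for $n=1,2,\dots$. Given $f$ and $\Gamma$, the errors are i.i.d. $N(0,\Gamma)$. Let $\mathscr A_n$ be the sigma field generated by the first $n$ observations, and let $\pi_n$ be the posterior law of $f$. We consider the two models used by Jian and Henderson.

*Known sampling variance.* The prior is $N(\mu_0,\Lambda_0)$, and $\Lambda_0,\Gamma$ are positive definite. Then $\pi_n=N(\mu_n,\Lambda_n)$ with $\Lambda_n^{-1}=\Lambda_0^{-1}+n\Gamma^{-1}$. The increment $\mu_{n+k}-\mu_n$ is $N(0,\Lambda_n-\Lambda_{n+k})$ and is independent of $\mathscr A_n$.

*Unknown sampling variance.* The prior is normal-inverse-Wishart with parameters $\mu_0$, $\kappa_0>0$, $\upsilon_0>r-1$ and positive definite $\Xi_0$. Then $f\mid\Gamma,\mathscr A_n\sim N(\mu_n,\Gamma/\kappa_n)$, and $\pi_n$ is the law of
$$\mu_n+\frac{\Xi_n^{1/2}Z}{\sqrt{\kappa_n}\,\chi},\qquad Z\sim N(0,I),\quad \chi\sim\chi_{\nu_n}\ \text{ independent},\tag{1}$$
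where $\kappa_n=\kappa_0+n$ and $\nu_n=\upsilon_0-r+1+n$. In particular $\kappa_n,\nu_n\ge n$.

Fix a Borel function $h:\mathbb R^r\to[0,1]$ and put $p_n=\pi_n(h)$. This sequence is a martingale. For convexity, $h$ is the indicator of the cone of convex vectors.

**Definition 1.** A *procedure* knows the model but has access to $h$ only through evaluations. It chooses evaluation points using the data so far, its earlier evaluations and its own random numbers. It reports $\hat p_n$ before seeing $Y_{n+1}$.

**Definition 2.** A procedure gives *marginal $(\varepsilon,\delta)$ intervals* if $P(|\hat p_n-p_n|>\varepsilon)\le\delta$ for each $n$. It gives an *$(\varepsilon,\delta)$ band* if $P(\sup_n|\hat p_n-p_n|>\varepsilon)\le\delta$.

Here $P$ is the joint law of the parameters, the data and the random numbers, as in the consistency results of Jian and Henderson. We measure cost by the number of evaluations of $h$. The work in one evaluation, or in generating one point, still depends on $r$.

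## 3. Sequential Algorithm

The algorithm rests on the following fact, which we prove in Section 4.

**Proposition 1.** *In either model, let $1\le k\le n$ and let $q\ge1$ be an integer. There is an $\mathscr A_{n+k}$-measurable signed measure $\Delta_{n,k}$, not depending on $h$, such that*
$$\|\Delta_{n,k}\|\le C_1q\sqrt{k/n}$$
*and, for every Borel $h:\mathbb R^r\to[0,1]$,*
$$E\,\big|p_{n+k}-p_n-\Delta_{n,k}(h)\big|\le5\cdot2^{-q}.$$

We may take $C_1\ge1$. The exact difference $\pi_{n+k}-\pi_n$ can have norm close to 2 however small $k/n$ is. The proposition replaces it with a measure of small norm that has almost the same integral against any one function chosen in advance.

A *replication* of a signed measure $\Delta$ draws $X$ from $|\Delta|/\|\Delta\|$ and returns $\|\Delta\|h(X)$ multiplied by the sign of $\Delta$ at $X$. It returns zero if $\Delta=0$. A replication uses at most one evaluation and is unbiased for $\Delta(h)$.

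We divide the iterations into *epochs* $2^j\le n<2^{j+1}$, $j\ge0$. For $1\le l\le j$, the *level-$l$ blocks* are the $2^l$ equal consecutive subintervals of $(2^j,2^{j+1}]$.

**Algorithm 1.** Tracking $p_n$ through epoch $j$.

*Require:* positive integers $q,J,M$.

1. At $n=2^j$, estimate $p_n$ from $M$ independent posterior draws.
2. Whenever a block $(n,n+k]$ of level $l\le\min(J,j)$ ends within the epoch, estimate its increment by averaging $\lceil2^{-l}M\rceil$ independent replications of $\Delta_{n,k}$.
3. In iteration $n$, let $\bar n\le n$ be the latest endpoint of such a block, or $2^j$ if there is none. Write $(2^j,\bar n]$ as a disjoint union of blocks, at most one from each level.
4. Report the estimate from Step 1 plus the estimated increments of these blocks.

## 4. Posterior Increments

### 4.1. Amplifying a Small Correlation

For Borel $g:\mathbb R^r\to[0,1]$ and $|a|\le1$, define
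$$P_ag(u)=E\,g\big(au+\sqrt{1-a^2}\,Z\big),\qquad Z\sim N(0,I).$$

**Lemma 1.** *For $\rho\in[0,1]$ and an integer $q\ge1$, there is a signed measure $w_\rho$ on $[-1,1]$ with $\|w_\rho\|\le2\pi q\rho$ such that, for every $r$, every such $g$ and $U\sim N(0,I)$,*
$$E\Big(P_\rho g(U)-P_0g(U)-\int P_ag(U)\,w_\rho(da)\Big)^2\le4^{-q}.$$

*Proof.* If $\pi q\rho>1$, take a unit mass at $\rho$ minus a unit mass at $0$. Suppose then that $\pi q\rho\le1$.

The interpolation formula of Riesz (1914) states that every trigonometric polynomial $t$ of degree at most $q$ satisfies
$$t'(y)=\sum_{i=1}^{2q}(-1)^{i+1}\lambda_i\,t(y+y_i),\qquad y_i=\frac{(2i-1)\pi}{2q},\quad\lambda_i=\frac1{4q\sin^2(y_i/2)}.$$
Taking $t(y)=\sin qy$ at $y=0$ shows that $\sum_i\lambda_i=q$. Define $w_\rho$ by
$$\int F\,dw_\rho=\int_0^{\arcsin2\rho}\sum_{i=1}^{2q}(-1)^{i+1}\lambda_i\,F\big(\tfrac12\sin(y+y_i)\big)\,dy.\tag{2}$$
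This measure is supported on $[-\frac12,\frac12]$, and its norm is at most $q\arcsin2\rho\le\pi q\rho\le1$. If $F$ is a polynomial of degree at most $q$, then applying the formula to $t(y)=F(\frac12\sin y)$ gives $\int F\,dw_\rho=F(\rho)-F(0)$.

Let $g=\sum_{i\ge0}g_i$ be the orthogonal Hermite expansion, with $g_i$ of degree $i$. Mehler's formula states that $P_ag=\sum_ia^ig_i$ in Gaussian $L^2$ (Janson 1997). The expectation in the lemma is therefore
$$\sum_{i>q}\Big(\rho^i-\int a^i\,w_\rho(da)\Big)^2E\,g_i(U)^2.$$
Each bracket has absolute value at most $2\cdot2^{-i}\le2^{-q}$, and $\sum_iE\,g_i(U)^2\le1$. ∎

### 4.2. Increments under Known Sampling Variance

*Proof of Proposition 1 for known $\Gamma$.* Condition on $\mathscr A_n$. Put
$$\rho=\sqrt{k/n},\qquad D=\mu_{n+k}-\mu_n,\qquad\Sigma=\rho^{-2}(\Lambda_n-\Lambda_{n+k}).$$
Since $\Lambda_{n+k}^{-1}\preceq(1+k/n)\Lambda_n^{-1}$, we have $0\prec\Sigma\preceq\Lambda_n$. For $|a|\le1$ we can thus define
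$$\pi^{(a)}=N\big(\mu_n+(a/\rho)D,\ \Lambda_n-a^2\Sigma\big).\tag{3}$$
Then $\pi^{(0)}=\pi_n$ and $\pi^{(\rho)}=\pi_{n+k}$.

The vector $U=\rho^{-1}\Sigma^{-1/2}D$ is standard Gaussian. Let $g(z)$ be the integral of $h$ under $N(\mu_n+\Sigma^{1/2}z,\Lambda_n-\Sigma)$. Then $g$ does not depend on $U$, and $\pi^{(a)}(h)=P_ag(U)$. By Lemma 1, $\Delta_{n,k}=\int\pi^{(a)}w_\rho(da)$ has both required properties. ∎

Formula (2) gives a direct substitute for a replication when $\pi q\rho\le1$. Choose $i$ with probability $\lambda_i/q$ and $y$ uniformly on $[0,\arcsin2\rho]$. Draw $X$ from (3) with $a=\frac12\sin(y+y_i)$, and return $(-1)^{i+1}q\arcsin(2\rho)h(X)$. This is unbiased for $\Delta_{n,k}(h)$ and bounded by $\pi q\rho$, which is all that Section 5 needs.

### 4.3. Increments under Unknown Sampling Variance

Now the data also change the posterior scale matrix. We reduce this change to a Gaussian correlation and a change in one scalar.

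*Proof of Proposition 1 for unknown $\Gamma$.* If $n<64q$, then $q\sqrt{k/n}\ge1/8$ and we can take $\Delta_{n,k}=\pi_{n+k}-\pi_n$. So assume $n\ge64q$. Condition on $\mathscr A_n$ throughout, and change coordinates so that $\mu_n=0$ and $\Xi_n=I$. Write $\nu=\nu_n$, $\kappa=\kappa_n$ and $\kappa'=\kappa+k$.

*A representation of the new posterior.* Let $Y$ be the $k\times r$ matrix of new observations. Put $X=(I+\mathbf1\mathbf1^T/\kappa)^{-1/2}Y$ and $u=\mathbf1/\sqrt k$. Given $\Gamma$, the rows of $X$ are i.i.d. $N(0,\Gamma)$. The conjugate updates become
$$\Xi_{n+k}=I+X^TX,\qquad\mu_{n+k}=\sqrt{k/(\kappa\kappa')}\,X^Tu.$$
Take $Z\sim N(0,I_r)$, $\zeta\sim N(0,I_k)$ and $\chi\sim\chi_{\nu+k}$, independent of each other and of the data. By (1), $\pi_{n+k}$ is the law, given $X$, of
$$\frac{Z+X^Tv}{\sqrt{\kappa'}\,\chi},\qquad v=\zeta+\chi\sqrt{k/\kappa}\,u.\tag{4}$$
Because $k\le n\le\min(\nu,\kappa)$, the usual chi-square moments give
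$$E|v|^2\le3\nu k/n,\qquad E|v|^4\le C(\nu k/n)^2.\tag{5}$$

Let $y=X^Tv/|v|$. Given $(\chi,\zeta,\Gamma)$, this vector is $N(0,\Gamma)$. Hence, by (1), its law given $(\chi,\zeta)$ is that of a standard Gaussian vector divided by an independent $\chi_\nu$ variable. Given the ratio $y$, that divisor is distributed as $(1+|y|^2)^{-1/2}$ times a $\chi_{\nu+r}$ variable. Draw $\omega$ from this conditional law using new random numbers, and put $U=\omega y$. When the new data are averaged out, $U\sim N(0,I)$, $\omega\sim\chi_\nu$ and $(\chi,\zeta)$ are independent.

Define
$$b=\frac{|v|}\omega,\qquad\rho=\frac b{\sqrt{1+b^2}},\qquad\sigma=\frac{\sqrt{1+b^2}}{\sqrt{\kappa'}\,\chi}.$$
The vector in (4) equals $\sigma(\rho U+\sqrt{1-\rho^2}Z)$. Write $h_\sigma=h(\sigma\,\cdot)$ and $\bar h(\sigma)=P_0h_\sigma$. Then
$$p_{n+k}=E[P_\rho h_\sigma(U)\mid X],\qquad p_n=E\,p_{n+k}=E\,\bar h(\sigma).$$
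Let $\tilde\omega\sim\chi_\nu$ be independent of everything else. Define $\tilde\sigma$ like $\sigma$, with $\tilde\omega$ in place of $\omega$. It has the law of $\sigma$ and is independent of $X$, so
$$p_{n+k}-p_n=E\big[P_\rho h_\sigma(U)-P_0h_\sigma(U)\mid X\big]+E\big[\bar h(\sigma)-\bar h(\tilde\sigma)\mid X\big].\tag{6}$$

*The signed measure.* Let $A$ be the event that $\omega^2$ and $\tilde\omega^2$ are both within $4\sqrt{\nu q}$ of $\nu$. Note that $4\sqrt{\nu q}\le\nu/2$. A chi-square variable with $\nu$ degrees of freedom deviates from $\nu$ by more than $2\sqrt{\nu q}+2q$ with probability at most $2e^{-q}$ (Boucheron et al. 2013, Section 2.4). Thus $P(A^c)\le4e^{-q}$.

Set $\Delta_{n,k}=\Delta'+\Delta''$, where
$$\Delta'(h)=E\Big[\mathbf1_A\int P_ah_\sigma(U)\,w_\rho(da)\,\Big|\,X\Big],\qquad\Delta''(h)=E\big[\mathbf1_A\big(\bar h(\sigma)-\bar h(\tilde\sigma)\big)\mid X\big].$$
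Apply Lemma 1 conditionally on $(\chi,\zeta,\omega,\tilde\omega)$ and compare with (6). The expected absolute error is at most $2^{-q}+P(A^c)\le5\cdot2^{-q}$.

*The norm.* On $A$ we have $\rho\le|v|\sqrt{2/\nu}$. Since $v$ is independent of $X$, (5) gives $\|\Delta'\|\le Cq\sqrt{k/n}$.

For $\Delta''$, condition on $(X,v,\omega,\tilde\omega)$. The variable $\omega$ depends on $(\chi,\zeta)$ only through $v$, so $\chi$ then has its conditional law given $v$ alone. The density of $\log\chi$ at $t$ is proportional to
$$\exp\Big((\nu+k)t-\tfrac12e^{2t}-\tfrac12\big|v-e^t\sqrt{k/\kappa}\,u\big|^2\Big).$$
Its logarithmic derivative at $t=\log\chi$ is
$$S=\nu+k-\chi^2+\chi\sqrt{k/\kappa}\,\langle\zeta,u\rangle,\qquad\text{and}\quad ES^2=(\nu+k)(2+k/\kappa)\le6\nu.$$
The conditional laws of $\log\sigma$ and $\log\tilde\sigma$ are translates of each other. On $A$ the shift is at most
$$\tfrac12|v|^2\,|\omega^{-2}-\tilde\omega^{-2}|\le16\sqrt q\,\nu^{-3/2}|v|^2.$$
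Translating a density changes it in $L^1$ by at most the shift times the $L^1$ norm of its derivative, which here is $E[\,|S|\mid v]$. By Cauchy–Schwarz and (5),
$$\|\Delta''\|\le16\sqrt q\,\nu^{-3/2}E\big[|v|^2|S|\big]\le C\sqrt q\,k/n\le Cq\sqrt{k/n}.\qquad∎$$

## 5. Validity of the Main Algorithm

Let $K_N=1+\lfloor\log_2N\rfloor$ be the number of epochs begun by iteration $N$. The algorithm does not need to know $N$.

**Theorem 1.** *Let $\varepsilon,\delta\in(0,\frac12]$. For each guarantee below, the parameters of Algorithm 1 can be chosen so that it holds in both models, for every $r$ and every Borel $h:\mathbb R^r\to[0,1]$.*

*(a) The algorithm gives marginal $(\varepsilon,\delta)$ intervals. For every $N$, its number of evaluations through iteration $N$ is at most*
$$C\,K_N\,\varepsilon^{-2}\log^4\!\big(1/(\varepsilon\delta)\big)\log(1/\delta).$$

*(b) The algorithm gives an $(\varepsilon,\delta)$ band over all $n\ge1$. For every $N$, its number of evaluations through iteration $N$ is at most*
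$$C\,K_N\,\varepsilon^{-2}\log^5\!\big(K_N/(\varepsilon\delta)\big).$$

*Proof.* Consider epoch $j$. For a large constant $C_2$ and a number $\lambda\ge1$ specified below, take
$$q=\Big\lceil C_2\log\frac1{\varepsilon\delta}\Big\rceil,\qquad J=\Big\lceil2\log_2\frac{6C_1q}\varepsilon\Big\rceil,\qquad M=\Big\lceil\frac{18(J+1)C_1^2q^2\lambda}{\varepsilon^2}\Big\rceil.$$
The signed measure of a level-$l$ block has norm at most $C_1q2^{-l/2}$. We treat Step 1 as level 0, where the same bound holds. There are three sources of error.

*Bias.* There are at most $2^{J+1}$ blocks. By Proposition 1 and Markov's inequality, the sum of $|p_{n+k}-p_n-\Delta_{n,k}(h)|$ over all of them exceeds $\varepsilon/3$ with probability at most $30\cdot2^{J-q}/\varepsilon$.

*Rounding $n$ to $\bar n$.* This occurs only if $j>J$. A level-$J$ block $(n,n+k]$ has $|\Delta_{n,k}(h)|\le\varepsilon/6$, so
$$E\big(|p_{n+k}-p_n|-\varepsilon/6\big)_+\le5\cdot2^{-q}.$$
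The sequence $(|p_{n+i}-p_n|-\varepsilon/6)_+$, $0\le i\le k$, is a submartingale. By Doob's inequality and a union over the $2^J$ blocks, $\max_n|p_n-p_{\bar n}|$ exceeds $\varepsilon/3$ with probability at most $30\cdot2^{J-q}/\varepsilon$.

Since $2^J\le72C_1^2q^2/\varepsilon^2$, these two probabilities sum to at most $\delta/2$ when $C_2$ is large enough.

*Sampling.* Given all the data, the replications are independent. Each report uses at most one block from each level. By Hoeffding's inequality, its sampling error exceeds $\varepsilon/3$ in absolute value with probability at most
$$2\exp\Big(-\frac{(\varepsilon/3)^2M}{2(J+1)C_1^2q^2}\Big)\le2e^{-\lambda}.$$
Taking $\lambda=\log(4/\delta)$ gives marginal intervals. There are at most $2^J$ distinct reports in the epoch, so taking $\lambda=\log(2^{J+2}/\delta)$ gives a band over the epoch.

The number of evaluations in the epoch is at most
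$$\sum_{l=0}^J2^l\lceil2^{-l}M\rceil\le(J+1)M+2^{J+1}\le C\varepsilon^{-2}\lambda\log^4\frac1{\varepsilon\delta}.$$
This proves (a). For (b), replace $\delta$ by $\delta/(2(j+1)^2)$ in epoch $j$ and sum over the epochs. ∎

## 6. Lower Bounds

Two of the five logarithms in Theorem 1(b) come from the tree, two from the interpolation, and one from simultaneous coverage. We now show that no procedure can remove any of them.

Let $Q_{\rm marg}(\varepsilon,N)$ be the infimum of the numbers $Q$ with the following property. For every known-variance model, in every dimension, some procedure gives marginal $(\varepsilon,0.05)$ intervals over $n\le N$ for every Borel indicator $h$, using at most $Q$ evaluations in expectation. Define $Q_{\rm band}(\varepsilon,N)$ in the same way for bands over $n\le N$.

**Theorem 2.** *For all sufficiently small $\varepsilon$ and $1/\varepsilon\le N\le\exp(\varepsilon^{-1/4})$,*
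$$Q_{\rm marg}(\varepsilon,N)\asymp\frac{\log^4(1/\varepsilon)\log N}{\varepsilon^2},\qquad Q_{\rm band}(\varepsilon,N)\asymp\frac{\log^5(1/\varepsilon)\log N}{\varepsilon^2},$$
*where $\asymp$ denotes equality up to absolute constant factors.*

The upper bounds follow from Theorem 1, because $\log K_N=O(\log(1/\varepsilon))$ in this range. Sections 6.1–6.3 prove the lower bounds.

### 6.1. A Random Event

A guarantee that holds for every $h$ also holds when $h$ is drawn at random, independently of the data. We work in linearly rescaled coordinates $x$, and still write $\pi_n$ for the posterior.

Let $\Psi$ be an almost everywhere continuous map of polynomial growth from $\mathbb R^r$ to a Euclidean space, and let $G$ be standard Gaussian in that space. Put
$$H(x)=\langle G,\Psi(x)\rangle,\qquad T_n=\pi_n(H).$$
Partition $\mathbb R^r$ into small congruent cubes. On the cube with center $x$, set
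$$h=\mathbf1\{H(x)+\eta_x>0\},$$
where the $\eta_x$ are independent standard normal variables.

Given $G$ and the data, the variance of $p_n$ is at most the largest posterior mass of a cube. Its mean tends to $\pi_n(\Phi\circ H)$ as the mesh shrinks, by bounded convergence. Hence
$$\max_{n\le N}|p_n-\pi_n(\Phi\circ H)|\to0\quad\text{in probability as the mesh tends to }0.\tag{7}$$

We may assume that the procedure evaluates only distinct cube centers. The *history* consists of the data so far, the procedure's random numbers, and the values $H(x)+\eta_x$ at its evaluation points. For the analysis, we may also add to the history the exact values of some earlier $T_{n'}$, selected using the history. We call these values *disclosed*.

Each observation involving $G$ is a linear functional selected from the earlier history, observed either exactly or with a new standard normal error. By induction, $G$ is conditionally Gaussian on the affine subspace fixed by the exact observations. Its precision there is the quadratic form $\gamma\mapsto|\gamma|^2+\sum_x\langle\gamma,\Psi(x)\rangle^2$, where the sum is over the evaluation points so far.

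Thus $T_n$ is conditionally Gaussian at the time $\hat p_n$ is reported. By Cauchy–Schwarz, its conditional variance $V_n$ satisfies
$$V_n\ge\frac{\pi_n(\varphi)^2}{|\gamma|^2+\sum_x\varphi(x)^2},\qquad\varphi=\langle\gamma,\Psi\rangle,\tag{8}$$
for every $\gamma\ne0$ such that $\pi_{n'}(\varphi)=0$ at all disclosed times. This inequality is pathwise, so $\gamma$ may be chosen with hindsight.

We use two further facts. First, a procedure with at most $Q$ expected evaluations can be cut off after $100Q$ evaluations. This adds at most $0.01$ to each error probability.

Second, let $D\sim N(0,\alpha^2I/s)$ in $\mathbb R^s$ be independent of a subspace of bounded dimension. Let $e$ be the unit vector along the component of $D$ orthogonal to that subspace. Then, uniformly over such subspaces,
$$|D-\alpha e|\to0\quad\text{in probability as }s\to\infty.\tag{9}$$
Indeed, the projection of $D$ on the subspace tends to zero, and $|D|$ tends to $\alpha$.

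### 6.2. The Variance Left by a Limited Number of Evaluations

Let $L$ be the largest odd integer with $2^{10L}\le1/\varepsilon$, and put $B=2^L$. Let $j$ range over $2L,\dots,\lfloor\log_2N\rfloor-1$. For small $\varepsilon$, the number $K$ of these values satisfies
$$\tfrac12\log_2N\le K\le2\varepsilon^{-1/4}.$$

Take $r=Ks$ with $s$ large, and $\Gamma=I$. Under the prior, $f$ consists of independent groups $f^{(j)}\sim N(0,2^{-j}I_s)$. We use the coordinates $x^{(j)}=2^{j/2}f^{(j)}/(2\sqrt s)$. The groups remain independent under $\pi_n$, and $x^{(j)}$ has posterior covariance $I/(4s(1+n2^{-j}))$. Denote its posterior mean by $m_n^{(j)}$.

Let $\mathcal B=\{x:|x^{(j)}|\le1\text{ for all }j\}$, and define
$$H(x)=\sqrt\varepsilon\;\mathbf1_{\mathcal B}(x)\sum_j\sum_{k=1}^{2L}\big\langle G_{j,k},(x^{(j)})^{\otimes k}\big\rangle,$$
where the tensors $G_{j,k}$ have independent standard normal entries.

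The variance of $H(x)$ is at most $2LK\varepsilon$, so $E|H(x)|^3\le CL^{3/2}\varepsilon^{9/8}=o(\varepsilon)$. Also $|\Phi(z)-\frac12-z/\sqrt{2\pi}|\le|z|^3$. Apply Doob's inequality to the martingale $\pi_n(|H|^3)$, and then use (7). For small $\varepsilon$, any $s$ and a fine enough mesh, we obtain
$$P\Big(\max_{n\le N}\big|p_n-\tfrac12-T_n/\sqrt{2\pi}\big|>\varepsilon\Big)\le0.001.\tag{10}$$

Divide each interval $(2^j,2^{j+1}]$ into $B$ equal *segments*, and each segment into $B$ equal *stages*. The last iteration of a stage is its *checkpoint*. There are $KB$ segments in all. Disclosures will be made only at the ends of segments.

**Lemma 2.** *Fix a bound on the total number of evaluations, and let $m\ge L^2/(B\varepsilon^2)$. If $s$ is large enough, then for every procedure obeying that bound the following holds with probability at least $0.999$. In every segment containing at most $m$ evaluations, at least $B/6$ checkpoints $n$ satisfy*
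$$V_n\ge\frac{c_1L^4}{Bm}.$$

*Proof.* Fix a segment in $(2^j,2^{j+1}]$, and number its stages $1,\dots,B$. Over stage $i$, the mean $m^{(j)}$ moves by $D_i\sim N(0,\alpha_i^2I/s)$, independently of the earlier history. The formula for the posterior covariance gives
$$\frac1{4B}\ge\alpha_1\ge\dots\ge\alpha_B\ge\frac1{6B}.$$
Let $E_i\subset\mathbb R^s$ be spanned by the $j$th groups of all evaluation points and posterior means from before stage $i$. Let $e_i$ be the unit vector along the component of $D_i$ orthogonal to $E_i$. Then $e_1,\dots,e_B$ are orthonormal, and (9) applies to each $D_i$.

*Step 1: the test functions.* For $1\le l\le L$, let $I_l(i)$ be the dyadic interval of $2^l$ stages that contains $i$. For such an interval $I$, define the Haar vector
$$u_I=2^{-l/2}\Big(\sum_{i'\in\text{left half of }I}e_{i'}-\sum_{i'\in\text{right half of }I}e_{i'}\Big).$$
These vectors are orthonormal. Let $\Pi_i$ be the orthogonal projection onto the span of $u_{I_1(i)},\dots,u_{I_L(i)}$. Put $z_i=\sum_l2^{-l/2}u_{I_l(i)}$, so that $|z_i|\le1$.

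Since $L$ is odd, $\sin L\theta$ is, up to sign, the Chebyshev polynomial of degree $L$ in $\sin\theta$. Hence
$$\psi(\sin\theta)=\Big(\frac{\sin L\theta}{L\sin\theta}\Big)^2$$
defines an even polynomial $\psi(t)=\sum_{k<L}\psi_kt^{2k}$. The absolute values of the Chebyshev coefficients sum to at most $(1+\sqrt2)^L$, so $\sum_k|\psi_k|\le6^L$. Elementary bounds on the sine give
$$0\le\psi(t)\le\frac2{1+L^2t^2}\quad(|t|\le1),\qquad\psi(t)\ge\frac12\quad\Big(|t|\le\frac1{2L}\Big).\tag{11}$$
At checkpoint $i$ we use
$$\varphi_i(x)=\mathbf1_{\mathcal B}(x)\,\langle z_i,x^{(j)}\rangle\,\psi\big(|\Pi_ix^{(j)}|\big).$$

This function vanishes at every evaluation point from before the segment. It changes sign under the reflection $x^{(j)}\mapsto x^{(j)}-2\Pi_ix^{(j)}$, which preserves every posterior from before the segment. So $\pi_{n'}(\varphi_i)=0$ at all disclosed times.

*Step 2: their coefficients.* Let $S_k$ be the symmetrization of $\Pi_i^{\otimes k}$, so that $\langle S_k,y^{\otimes2k}\rangle=|\Pi_iy|^{2k}$. If $Z$ is standard Gaussian on the range of $\Pi_i$, Wick's formula gives $E\,Z^{\otimes2k}=(2k-1)!!\,S_k$. Therefore, for $k<L$,
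$$|S_k|^2=\frac{E|Z|^{2k}}{(2k-1)!!}=\prod_{t=0}^{k-1}\frac{L+2t}{1+2t}\le\prod_{t=0}^{k-1}\frac{L+t}{1+t}=\binom{L+k-1}k\le4^L.$$
We have $\varphi_i=\langle\gamma,\Psi\rangle$, where $\gamma$ has the components $\varepsilon^{-1/2}\psi_k\,z_i\otimes S_k$ in group $j$ and is zero otherwise. Since $576^L\le1/\varepsilon$,
$$|\gamma|^2\le\frac{144^L}\varepsilon\le\frac1{B^2\varepsilon^2}\le\frac m{BL^2}.\tag{12}$$

*Step 3: their posterior means.* Put $d_i=\sum_{i'\le i}\alpha_{i'}e_{i'}$. Let $t_l\in\{1,\dots,2^l\}$ be the position of $i$ in $I_l(i)$. Because the $\alpha_i$ decrease,
$$\langle z_i,d_i\rangle\ge\frac1{6B}\sum_{l=1}^L2^{-l}\min(t_l,2^l-t_l).$$
The sum lies in $[0,L/2]$, and its average over $i$ is $L/4$. It is thus at least $L/8$ for at least $B/3$ values of $i$. Also $|d_i|\le1/(4\sqrt B)\le1/(2L)$. For these $i$, (11) gives
$$\langle z_i,d_i\rangle\,\psi(|\Pi_id_i|)\ge\frac L{96B}.$$

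Let $n$ be checkpoint $i$. Under $\pi_n$, the vector $\Pi_ix^{(j)}$ has mean $\Pi_i(D_1+\dots+D_i)$ and total variance at most $L/s$. Moreover $E\,\pi_n(\mathcal B)=\pi_0(\mathcal B)\to1$ as $s\to\infty$. On $\mathcal B$, the function $\varphi_i$ is a bounded Lipschitz function of $\Pi_ix^{(j)}$, with bounds that do not depend on $s$. By (9), $\pi_n(\varphi_i)-\langle z_i,d_i\rangle\psi(|\Pi_id_i|)$ tends to zero in probability, uniformly over procedures.

The number of checkpoints does not depend on $s$. For large $s$, with probability at least $0.999$, every segment therefore has at least $B/3$ checkpoints with
$$\pi_n(\varphi_i)\ge\frac L{100B}.\tag{13}$$

*Step 4: their values at the evaluation points.* We claim that every point $x$ evaluated in stage $b$ satisfies
$$\sum_{i\ge b}\varphi_i(x)^2\le\frac{64}{L^2}.\tag{14}$$
We may assume that $x\in\mathcal B$. Put $\beta_l=\langle u_{I_l(b)},x^{(j)}\rangle$ and $R_l^2=\sum_{l'\ge l}\beta_{l'}^2\le1$, with $R_{L+1}=0$.

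For $i\ge b$, let $l\ge1$ be the first level at which $I_l(i)=I_l(b)$. At most $2^l$ values of $i$ have a given $l$. The smaller intervals containing $i$ lie wholly after stage $b$, so their Haar vectors are orthogonal to $x^{(j)}$. Hence
$$\varphi_i(x)=\psi(R_l)\sum_{l'\ge l}2^{-l'/2}\beta_{l'}.$$
We use Cauchy–Schwarz with $\sum_{t\ge0}2^{-t/2}<4$, then (11) and the fact that $R_l\ge R_{l'}$ for $l'\ge l$. This gives
$$\sum_{i\ge b}\varphi_i(x)^2\le16\sum_l\sum_{l'\ge l}\frac{2^{-(l'-l)/2}\beta_{l'}^2}{(1+L^2R_{l'}^2)^2}\le64\sum_l\frac{\beta_l^2}{(1+L^2R_l^2)^2}.$$
The last sum is at most $1/L^2$, by telescoping the inequalities
$$\frac{L^2\beta_l^2}{(1+L^2R_l^2)^2}\le\frac1{1+L^2R_{l+1}^2}-\frac1{1+L^2R_l^2}.$$
This proves (14).

Suppose the segment has at most $m$ evaluations. Sum (14) over them and apply Markov's inequality. For all but $B/6$ values of $i$, the evaluations made by checkpoint $i$ satisfy $\sum_x\varphi_i(x)^2\le384m/(BL^2)$. At least $B/6$ checkpoints satisfy both this bound and (13). At these checkpoints, (8) and (12) give
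$$V_n\ge\frac{(L/(100B))^2}{385m/(BL^2)}=\frac{c_1L^4}{Bm}.\qquad∎$$

### 6.3. Marginal Intervals and Bands

*Proof of the lower bounds in Theorem 2.* We specify $m$ below. In both cases $m\ge L^2/(B\varepsilon^2)$ for small $\varepsilon$. Choose $s$ as in Lemma 2 for the bound $KBm/10$, and then choose the mesh so that (10) holds.

Suppose that a valid procedure uses at most $KBm/1000$ evaluations in expectation. Cut it off at $KBm/10$ evaluations. At least nine tenths of the segments then contain at most $m$ evaluations.

Put $\hat T_n=\sqrt{2\pi}(\hat p_n-\frac12)$, and call $|\hat T_n-T_n|>6\varepsilon$ a *miss*. By (10), a procedure with marginal intervals misses at any fixed $n$ with probability at most $0.05+0.01+0.001=0.061$. For a procedure with a band, the probability of any miss is at most $0.061$.

*Marginal intervals.* Take $m=c_1L^4/(10^4B\varepsilon^2)$ and disclose nothing. The checkpoints supplied by Lemma 2 have $V_n\ge(100\varepsilon)^2$. On this event, which is determined by the history, the conditional probability of a miss is at least $1-12/(100\sqrt{2\pi})>0.95$. The probability of a miss, averaged over all checkpoints, is then at least
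$$0.999\cdot0.9\cdot\tfrac16\cdot0.95>0.14,$$
a contradiction. Hence $Q_{\rm marg}\ge KBm/1000=cKL^4/\varepsilon^2$.

*Bands.* Take $m=c_1L^5/(144B\varepsilon^2)$. In each segment, call the first checkpoint with $V_n\ge144\varepsilon^2/L$ a *trial*, if there is one. Disclose its value $T_n$ at the end of the segment. By Lemma 2, there are at least $B/2$ trials with probability at least $0.999$.

At each trial, the outcomes of all earlier trials belong to the history. An interval of given length has the greatest Gaussian probability when it is centered at the mean. The conditional probability of a miss is therefore at least $2\Phi(-\sqrt L/2)$, which exceeds $e^{-L/4}$ for large $L$. So the probability of no miss is at most
$$0.001+(1-e^{-L/4})^{2^{L-1}}.$$
This is below $0.01$ for small $\varepsilon$, a contradiction. Hence $Q_{\rm band}\ge cKL^5/\varepsilon^2$.

Since $K\ge\frac12\log_2N$ and $L\ge c\log(1/\varepsilon)$, the theorem follows. ∎

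### 6.4. Change of Measure and Acceptance/Rejection

Call a procedure *posterior-sampling* if each of its evaluation points is a new independent draw from the posterior current at that time. It may choose the number of draws adaptively and reuse them in any way. The vanilla, change of measure and acceptance-rejection estimators of Jian and Henderson are of this type. Their conditional Monte Carlo estimator is not, since it uses the structure of the cone.

**Theorem 3.** *There is $c_2>0$ such that, for all sufficiently small $\varepsilon$ and $1\le N\le c_2\varepsilon^{-2}$, the following holds in some known-variance model of large dimension. Any posterior-sampling procedure that gives marginal $(\varepsilon,0.05)$ intervals over $n\le N$ for all Borel indicators must, for some indicator, use at least $c_2N\varepsilon^{-2}$ evaluations in expectation.*

*Proof.* Take $\mu_0=0$, $\Lambda_0=I/N$, $\Gamma=I$ and $x=f\sqrt{N/r}$. Then $\pi_n=N(m_n,v_nI/r)$ with $v_n=N/(N+n)$. The increment $m_n-m_{n-1}$ is $N(0,\alpha_n^2I/r)$, where $\alpha_n^2=v_{n-1}-v_n\ge1/(4N)$.

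Use the random event of Section 6.1 with $H(x)=\langle G,x\rangle$, large $r$, and sufficiently small cubes of diameter at most $1/r$. Suppose that a procedure violates the claim, and cut it off at $100c_2N\varepsilon^{-2}$ evaluations. We have
$$\pi_n(\Phi\circ H)=\Phi\Big(T_n\big/\sqrt{1+v_n|G|^2/r}\Big).$$
As $r\to\infty$, $|G|^2/r\to1$ and $T_n$ converges in law to a centered normal variable of variance at most $\frac12$. Clip $\hat p_n$ to $[\Phi(-3),\Phi(3)]$, apply $\Phi^{-1}$, and multiply by $\sqrt{1+v_n}$. By (7), this gives an estimate with
$$P(|\hat T_n-T_n|>C_3\varepsilon)\le0.07\quad\text{for each }n\le N.\tag{15}$$

Let $e_n$ be the unit vector along the component of $m_n-m_{n-1}$ orthogonal to all earlier means and evaluation points. By (9), $\langle e_n,m_n\rangle\to\alpha_n$ in probability. Each of the $M_n$ points evaluated in iteration $n$ is a rounded draw from $\pi_n$, so it also satisfies $\langle e_n,x\rangle\to\alpha_n$. Take $\gamma=e_n$ in (8). For large $r$, with probability at least $0.999$,
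$$V_n\ge\frac{\alpha_n^2}{2(1+M_n\alpha_n^2)}\ge\frac1{2(4N+M_n)}\quad\text{for all }n\le N.$$
At least nine tenths of the iterations have $M_n\le1000c_2\varepsilon^{-2}$. If $c_2$ is small enough, they have $V_n\ge(20C_3\varepsilon)^2$, and then the event in (15) has conditional probability at least $0.95$. Its probability, averaged over $n$, exceeds $0.85$. This contradicts (15). ∎

When $N$ is of order $\varepsilon^{-2}$, posterior-sampling procedures can thus need order $\varepsilon^{-4}$ evaluations. Algorithm 1 gives the same guarantee with $O(\varepsilon^{-2}\log^5(1/\varepsilon))$.

## 7. Conclusion

In the conjugate Gaussian models, the posterior probability of convexity can be followed through each doubling of the data for about the number of checks in one Monte Carlo estimate, up to logarithmic factors. This number does not depend on the number of design points, and the output is a confidence band that remains valid whenever the analyst stops. For general black-box events, the saving requires evaluations away from the posterior. In the range of Theorem 2, the logarithmic factors are exactly the right ones.

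The results have three limitations. Coverage averages over the prior and is not asserted for each fixed true function. The lower bounds concern arbitrary events, so a method that uses the geometry of the convexity cone might do better. Finally, our constants are large and we have not run numerical experiments, so the dimension at which Algorithm 1 becomes preferable in practice remains to be determined.
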